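# Comparison-based collaborative filtering when an adversary picks the pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collaborative filtering from pairwise comparisons when the system has no say in who compares what. There are $n$ players and $m$ objects. In each round an adversary names a player and a pair that is new to that player. The system recommends one of the two objects, and makes a mistake if the player strictly prefers the other. Suppose that the players follow $K$ unknown rankings, up to $D$ deviating answers in total. For $n=m$, known polynomial-time methods give quadratic mistake bounds, and for general third-order tensors $m^{3/2}$ is believed to be a computational barrier. We show that rankings are not subject to this barrier. Given $K$ and $0<\delta\le 1$, our algorithm runs in expected polynomial time and makes at most $(K\log mn)^{O(1/\delta^2)}(D+n+m^{1+\delta})$ mistakes on every sequence. A variant serves most members of every large community, even if all other players answer maliciously. Assuming that noisy sparse linear equations are hard, the factor multiplying $D$ cannot be made smaller than $K$, and the result does not extend to predicting which pairs are incomparable.

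*Keywords:* Recommender systems; Collaborative filtering; Online learning; Ranking; Graph decomposition

## 1. Introduction

Much of what a recommendation system learns about its users comes from comparisons: a user sees two options and takes one. No single user compares enough objects to reveal a full ranking. The system must therefore pool the answers of users with similar tastes, without being told who they are.

Carmel and Patt-Shamir [8] studied this problem in the worst case. In their *interactive* model, the algorithm decides which player compares which pair, an action called a *probe*. With $n=m$, they show that polylogarithmically many probes per player reconstruct any ranking shared by a constant fraction of the players. Thus interactive comparisons are about as useful as interactive grades [3,18].

Often, however, the system does not choose the probes. They come from a log, or from the users' own searches. Different users look at different objects, and they may well compare mostly objects between which they hesitate. For grades, the loss of control is harmless: with a few underlying tastes, polynomial-time algorithms make $\tilde O(m+n)$ wrong predictions on any sequence [13].

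For comparisons the situation looks much worse. An answer is indexed by a player and *two* objects, so the data form a third-order tensor. For $n=m$, efficient algorithms for such tensors need about $m^{3/2}$ entries, and this is believed to be optimal even for noisy tensors of rank one [1,6,15]. One might conclude that interaction is what makes comparison-based filtering tractable. We show that interaction is not needed.

**Our contribution** We let an adaptive adversary choose the probes, and count the rounds in which the algorithm recommends the strictly worse object. Our main result is Algorithm Predict (Section 4). It receives $K$ and $0<\delta\le1$, and its expected running time is a fixed polynomial. If the players can be assigned to $K$ total orders so that only $D$ answers contradict the assignment, it makes at most
$$(K\log mn)^{O(1/\delta^2)}\,\bigl(D+n+m^{1+\delta}\bigr)$$
mistakes. When $K\log n=m^{o(1)}$, a suitable $\delta$ gives $m^{o(1)}(D+m+n)$, while $\Omega(m+n)$ mistakes are unavoidable for $K\ge2$. We assume no distribution on the pairs, no separation between the rankings and no gaps between utilities.

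We also obtain a per-player guarantee in the style of [8]. Given $\varepsilon$, a variant of the algorithm ensures the following for all total orders $\sigma$ and all $D$ at once. Among the players who contradict $\sigma$ at most $D$ times, all but $\varepsilon n$ suffer at most
$$(\varepsilon^{-1}\log mn)^{O(1/\delta^2)}\,\bigl(D+1+m^{1+\delta}/n\bigr)$$
mistakes each, whatever the other players answer. Since only strict preferences count as mistakes, both results also apply to partial orders of any width, through their linear extensions.

The factor multiplying $D$ is polylogarithmic for fixed $K$ and $\delta$, and we do not know how to make it constant. Section 5 gives two reductions from noisy linear equations. If those problems are hard, a factor below $K$ brings back the $m^{3/2}$ barrier, and incomparability cannot be predicted with an almost linear number of mistakes, already for two tastes with two categories each.

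**Related work** Non-interactive filtering from comparisons is usually analyzed through low-rank utilities, with random pairs or restrictions on the sampling probabilities [19,20,23]. For arbitrary sequences, the closest work is on online matrix prediction. Hazan, Kale and Shalev-Shwartz [12] learn a single ranking at a cost of $\tilde O(m)$, which becomes $\tilde O(nm)$ when each player learns alone. Alternatively, one may treat each pair as an object and apply the algorithm of Herbster, Pasteris and Pontil [13], which makes $\tilde O(K(n+m^2))$ mistakes for $D=0$. Both bounds are quadratic for $n=m$.

For general tensors, Barak and Moitra [6] complete from about $m^{3/2}$ random entries and relate this threshold to refuting random 3-XOR. Abascal, Guruswami and Kothari [1] reach the same threshold for refutation when the positions are arbitrary. We know of no earlier polynomial-time algorithm that goes below it for arbitrary comparisons, even for $K=2$ and $D=0$.

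**Our techniques** We map each probe to a short vector, so that *every* ranking is described by a linear function of squared norm about $m^{1+\delta}$. This function never has the wrong sign, and it has a noticeable margin on most probes. The tensor then becomes a matrix, to which we apply matrix multiplicative weights [22] with a second-order correction (cf. [11]).

One bounded score per object does not give such a margin, because all probes may compare near neighbors. We therefore score the two objects relative to a third, much like a Quicksort pivot. The pivot is the end of a short random walk along earlier probes. Whatever the ranking, this walk has a fair chance of staying near the pair. The norm of the resulting function is small provided that the walk spreads out, and we enforce this by sending clustered pairs to smaller subproblems.

The last step builds on the low threshold rank decomposition of Arora, Barak and Steurer [5,21]. That decomposition sees the whole graph, whereas ours must place each edge on arrival, permanently, against an adaptive adversary. To do so we also use correlated sampling [14] and the logarithmic method of Bentley and Saxe [7].

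**Organization** Section 2 defines the model. Section 3 constructs the embedding, and Section 4 uses it to prove the main results. Section 5 contains the two reductions, and Section 6 lists open problems. One subroutine is deferred to Appendix A.

## 2. Preliminaries

### 2.1. Problem definition

**Instances** There are $n\ge2$ players and $m\ge2$ objects. In each round, the adversary presents a *probe* $(j,a,b)$, consisting of a player and two distinct objects. The algorithm recommends $a$ or $b$, and then sees the answer $y\in\{1,-1,0,\perp\}$. As in [8], these values mean that $j$ prefers $a$, prefers $b$, is indifferent, or cannot compare the two. The round is a *mistake* if $j$ strictly prefers the object that was not recommended.

Each player is shown each pair at most once, since a repeated probe could be answered from the record. Hence there are at most $nm^2$ rounds. Otherwise the probes and answers are arbitrary, and they may depend on the entire state of the algorithm.

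**Distances and popularity** For a total order $\sigma$, let $\sigma(a,b)=1$ if it ranks $a$ above $b$, and $-1$ otherwise. An answer *contradicts* $\sigma$ if $y=-\sigma(a,b)$. For a set $S$ of players, $D_S(\sigma)$ is the number of their answers that contradict $\sigma$. An instance is *$(K,D)$-ranked* if the players can be partitioned into $S_1,\dots,S_K$ so that $\sum_i D_{S_i}(\sigma_i)\le D$ for some total orders $\sigma_1,\dots,\sigma_K$.

A taste is *$(\alpha,D)$-popular* [8] if at least $\alpha n$ players differ from it on at most $D$ pairs each. If the taste is a partial order, each of these players contradicts any of its linear extensions at most $D$ times.

**Algorithms** Our algorithms toss coins, but the mistake bounds hold in every execution. Only the running time is bounded in expectation. We write $\Lambda=\lceil\log_2(8nm^2)\rceil$, and $e_u$ denotes a standard unit vector. All hidden constants in Sections 3 and 4 are absolute.

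### 2.2. Simple bounds

There are at most $(m!)^KK^n$ ways to choose the orders and assign the players. The weighted majority algorithm [17] therefore makes $O(D+Km\log m+n\log K)$ mistakes, in exponential time.

Conversely, showing all players one pair, with random answers, forces $n/2$ expected mistakes on a $(2,0)$-ranked instance. Showing one player $\lfloor m/2\rfloor$ disjoint pairs forces $\Omega(m)$ expected mistakes, even if everyone shares one random order. The second example also shows that a per-player guarantee must allow some exceptional players.

## 3. Embedding the probes: algorithm Embed

This section concerns only pairs of objects. Algorithm Embed is a data structure that, given a pair, returns a vector $\varphi\in\mathbb R^d$ without changing its state. The caller may then *insert* the pair. There are at most $nm^2$ insertions, and the guarantees concern the vectors returned for inserted pairs.

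### 3.1. Description

**Parameters** The inputs are $0<\delta\le1$ and a rational $0<\varepsilon\le1/2$. Let $k=\lceil C_0/\delta\rceil$ for a large absolute constant $C_0\ge2$, and let $t=k^2$.

If $(\Lambda/\varepsilon)^t\ge m^2$, we give each unordered pair its own coordinate and return the corresponding signed unit vector. This satisfies Theorem 3.4 below. So assume $(\Lambda/\varepsilon)^t<m^2$, which implies $t\le\Lambda$. By adding dummy objects, assume also that $m=R^k$ for an integer $R\ge2$. This multiplies $m$ by at most $2^k$ and $\Lambda$ by a constant, and our bounds absorb both. Set
$$\rho=\frac1{\lceil48t\,m^{1/t}\rceil},\qquad \zeta=\frac{\varepsilon}{24t\Lambda},\qquad \Delta_0=\Bigl\lceil\max\Bigl(\frac{2t}\rho,\frac1\zeta\Bigr)\Bigr\rceil,\qquad H=\frac{524\,tR}{\varepsilon}.$$

**Cells** The structure is a tree of *cells*. A cell at depth $i$ is a growing set of at most $s=R^{k-i}$ objects, and $s$ is its *capacity*. The root contains all objects. Cells of capacity $R$ are called *leaves*. A pair starts at the root and descends as long as some child contains both of its objects. The cell where it stops *keeps* the pair if the pair is inserted.

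A leaf has one coordinate for each unordered pair of its objects. Any other cell gives a new coordinate to each of the first $s\Delta_0$ pairs that it keeps, and then works in phases.

**Phases** The phases have parameters $\Delta=\Delta_0,2\Delta_0,4\Delta_0,\dots$, and a phase ends when it has kept $s\Delta$ pairs. Thus the phase with parameter $\Delta$ begins when the cell has kept exactly $s\Delta$ pairs, and a cell has at most $\Lambda$ phases.

Each phase has its own set $V$ of $3s$ *slots* and its own block $\mathbb R^{V\times V}$ of coordinates. A kept pair uses the *current slot* of each of its objects. An object takes an unused slot when it first appears in the phase, and again whenever its previous slot has been used $\Delta$ times. At most $2s$ slots become full, so $3s$ slots suffice.

Let $A(u,v)$ be the number of pairs kept so far with slots $\{u,v\}$, divided by $\Delta$. The matrix $A$ is symmetric and nonnegative, its row sums are at most $1$, and its entries only increase.

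**Children** Put $\theta=4R/s$. For a slot $u$, let $p_u=(A^{t-1}+A^t)e_u$, and obtain $x_u$ from $p_u$ by replacing all entries smaller than $\theta$ with $0$. Two distinct slots are *correlated* if
$$\langle x_u,x_v\rangle>\rho\,\|x_u\|\,\|x_v\|.$$
Procedure Link maintains growing sets of slots, called *groups*, so that correlated slots share a group. When a group is created, it receives a *reserved size* of at most $s/R$, which it never exceeds.

A new group is assigned to the newest child if the total reserved size there remains at most $s/R$, and to a new child otherwise. A child contains the objects that own the slots of its groups. Children persist from phase to phase.

**Algorithm 3.1** Embed$(a,b)$, at a cell of capacity $s$.

1. If the cell is a leaf, return the unit vector of $\{a,b\}$, signed by a fixed orientation of the pair.
2. If some child contains $a$ and $b$, continue at the first such child.
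3. If the cell has kept fewer than $s\Delta_0$ pairs, return the next unused unit vector.
4. Let $u$ and $v$ be the current slots of $a$ and $b$.
5. If $\|A^te_u\|^2\le H/s$, return $\sqrt{s/H}\,(e_u-e_v)\otimes A^te_u$. Otherwise return $0$.

*On insertion,* the cell that returned the vector keeps the pair. If line 4 was reached, it adds $1/\Delta$ to $A(u,v)$ and $A(v,u)$, runs Link, and updates its children.

### 3.2. Analysis

We first state the properties of Link, which are proved in Appendix A.

**Lemma 3.1.** *Procedure Link runs in expected polynomial time. After every insertion, any two correlated slots share a group. The reserved sizes of the groups of one phase sum to at most $s(\Lambda/\rho)^{O(1)}$.*

In particular, the slots of a kept pair are not correlated when the pair arrives. The next lemma shows that this local condition forces random walks to spread out.

**Lemma 3.2.** *At all times in a phase, $\operatorname{tr}A^{2t}\le131\,tR$.*

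**Proof.** Let $\hat A$ be the matrix at the time in question, and put $w_u=\hat A^{2t-2}(u,u)$. Consider an insertion up to that time, with slots $u,v$. It changed $A$ to $A'=A+E/\Delta$, where $E=e_ue_v^{\mathsf T}+e_ve_u^{\mathsf T}$. Entrywise, $0\le A\le A'\le\hat A$. Let $\omega=\max(w_u,w_v)$.

Since $\|\hat A\|\le1$, we have $\|p_u\|\le\|\hat A^{t-1}e_u\|+\|\hat A^te_u\|\le2\sqrt\omega$, and likewise for $v$. Also $\|p_u\|_1,\|p_v\|_1\le2$, so truncation lowers their inner product by at most $4\theta$. As $u$ and $v$ were not correlated,
$$A^{2t-1}(u,v)\le\langle p_u,p_v\rangle\le\langle x_u,x_v\rangle+4\theta\le4\rho\omega+4\theta.\tag{1}$$

Next we account for the new edge. Let $(\lambda_l,\psi_l)$ be an orthonormal eigensystem of $\hat A$. For $g\in\{u,v\}$ and $0\le i\le2t-2$, Jensen's inequality gives $\sum_l|\lambda_l|^i\psi_l(g)^2\le\omega^{i/(2t-2)}$. By Cauchy–Schwarz, $\hat A^i(g,g')\le\omega^{i/(2t-2)}$ for all $g,g'\in\{u,v\}$. Telescoping, and using $\Delta\ge2t/\rho$, we get
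$$
\begin{aligned}
A'^{\,2t-1}(u,v)-A^{2t-1}(u,v)
&\le\frac1\Delta\sum_{i=0}^{2t-2}\Bigl(\hat A^i(u,u)\hat A^{2t-2-i}(v,v)+\hat A^i(u,v)\hat A^{2t-2-i}(u,v)\Bigr)\\
&\le\frac{4t\omega}\Delta\le2\rho\omega .
\end{aligned}\tag{2}
$$
Telescoping the trace in the same way, and applying (1) and (2),
$$\operatorname{tr}A'^{\,2t}-\operatorname{tr}A^{2t}\le\frac{4t}\Delta A'^{\,2t-1}(u,v)\le\frac{4t}\Delta\bigl(6\rho(w_u+w_v)+4\theta\bigr).$$

Sum this over all insertions. There are at most $s\Delta$ of them, and each slot occurs in at most $\Delta$. With $\mu=48t\rho\le m^{-1/t}$, we obtain
$$\operatorname{tr}\hat A^{2t}\le\frac\mu2\operatorname{tr}\hat A^{2t-2}+64\,tR.$$
Every real $\lambda$ satisfies $\mu\lambda^{2t-2}\le\lambda^{2t}+\mu^t$. Applying this to the $3s$ eigenvalues and rearranging gives $\operatorname{tr}\hat A^{2t}\le3s\mu^t+128\,tR\le131\,tR$. □

So far no order has been involved. We now show that the vectors of a phase suit every total order.

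**Lemma 3.3.** *Fix a total order $\sigma$ and a time in a phase with parameter $\Delta$. There is $F\in\mathbb R^{V\times V}$ with $\|F\|^2\le3sH$ such that every pair $(a,b)$ kept so far in the phase, with vector $\varphi$, satisfies*
$$0\le\sigma(a,b)\langle F,\varphi\rangle\le1.$$
*For all but $\varepsilon s\Delta/2$ of these pairs, this quantity is at least $\gamma:=\zeta^t/(4\Lambda(t+1))$.*

**Proof.** Number the slots by a bijection $\pi:V\to\{1,\dots,3s\}$, giving larger numbers to slots of objects that $\sigma$ ranks higher. Slots of the same object are ordered arbitrarily, and unused slots are placed anywhere. Let $[z]$ denote $z$ clipped to $[-1,1]$, and define
$$f(w,c)=\frac1{2\Lambda}\sum_{i=0}^{\Lambda-1}\left[\frac{\pi(w)-\pi(c)}{(t+1)2^{i+1}}\right],\qquad F=\sqrt{H/s}\;f .$$
Since $|f|\le1/2$, we have $\|F\|^2\le(H/s)\cdot9s^2/4\le3sH$.

Consider a pair with slots $u,v$, and let $A$ be the matrix when it arrived. If the pair failed the test in line 5, then $\varphi=0$. Otherwise
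$$\langle F,\varphi\rangle=\sum_cA^t(u,c)\bigl(f(u,c)-f(v,c)\bigr).\tag{3}$$
The function $f(w,c)$ is nondecreasing in $\pi(w)$, so every term is zero or has the sign $\sigma(a,b)$. The weights sum to at most $1$. This proves the first claim.

A pair fails the test only if its slot $u$ satisfies $\|\hat A^te_u\|^2>H/s$, where $\hat A$ is the present matrix. These squared norms sum to $\operatorname{tr}\hat A^{2t}$. By Lemma 3.2 there are at most $131\,tRs/H=\varepsilon s/4$ such slots, so at most $\varepsilon s\Delta/4$ pairs fail.

Say that a pair has *class* $i$ if $2^i\le|\pi(u)-\pi(v)|<2^{i+1}$. Then $0\le i<\Lambda$. Call every pair *$0$-good*. Call a pair *$r$-good* if it is $(r-1)$-good and each of its two slots occurs in at least $\zeta\Delta$ earlier $(r-1)$-good pairs of the same class. For a given slot and class, only the first $\lceil\zeta\Delta\rceil\le2\zeta\Delta$ of the $(r-1)$-good pairs violate this requirement. Hence the number of pairs that are not $t$-good is at most
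$$t\cdot3s\cdot\Lambda\cdot2\zeta\Delta=\varepsilon s\Delta/4 .$$

Let $w$ be a slot of an $r$-good pair of class $i$. We claim that from the arrival of that pair onwards,
$$\sum_{c:\ |\pi(c)-\pi(w)|\le r2^{i+1}}A^r(w,c)\ \ge\ \zeta^r.\tag{4}$$
This is trivial for $r=0$. For $r>0$, the earlier $(r-1)$-good pairs of class $i$ at $w$ contribute weight at least $\zeta$ to row $w$ of $A$. Each of them leads to a slot $w'$ with $|\pi(w')-\pi(w)|<2^{i+1}$, to which the induction hypothesis applies. This proves (4).

Finally, take a $t$-good pair of class $i$ that passed the test. If $|\pi(c)-\pi(u)|\le t2^{i+1}$, then clipping does not affect the $i$th summand of $f(u,c)$ or of $f(v,c)$. Therefore
$$|f(u,c)-f(v,c)|\ge\frac1{2\Lambda}\cdot\frac{2^i}{(t+1)2^{i+1}}=\frac1{4\Lambda(t+1)}.$$
By (3) and (4), $\sigma(a,b)\langle F,\varphi\rangle\ge\gamma$. □

Combining the phases and the cells gives the properties of the whole structure.

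**Theorem 3.4.** *Given $0<\delta\le1$ and $0<\varepsilon\le1/2$, Algorithm Embed runs in expected time $(mn)^{O(1)}$ and returns vectors of squared norm at most $2$ in dimension $d=m^{O(1)}$. The following holds for some $Q=(\Lambda/\varepsilon)^{O(1/\delta^2)}$. Suppose that $T\le nm^2$ pairs $(a_i,b_i)$ have been inserted, with vectors $\varphi_i$. Then for every total order $\sigma$ there is $F\in\mathbb R^d$ such that*

1. *$\|F\|^2\le Q\,m^{1+\delta}$;*
2. *$0\le\sigma(a_i,b_i)\langle F,\varphi_i\rangle\le1$ for all $i$;*
3. *$\sigma(a_i,b_i)\langle F,\varphi_i\rangle\ge1/Q$ for all but $\varepsilon T$ indices $i$.*

**Proof.** On the block of each phase, define $F$ by Lemma 3.3. On each coordinate used in line 1 or line 3, let $F$ be the sign that makes $\sigma(a,b)\langle F,\varphi\rangle=1$. Elsewhere let $F=0$. This gives property 2.

A phase with parameter $\Delta$ begins after its cell has kept $s\Delta$ pairs, and $\Delta$ doubles from phase to phase. So the sum of $s\Delta$ over the phases that a cell has begun is at most twice the number of pairs it has kept. Each inserted pair is kept by one cell. Thus Lemma 3.3 leaves at most $\varepsilon T$ exceptions in total. Since $1/\gamma=(\Lambda/\varepsilon)^{O(t)}$, property 3 follows.

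For property 1, note that any two consecutive children of a cell have total reserved size more than $s/R$. By Lemma 3.1, the capacities of its children therefore sum to at most $Bs$, where
$$B=(\Lambda/\rho)^{O(1)}=\Lambda^{O(1)}m^{O(1/k^2)}.$$
The capacities of all cells thus sum to at most $kB^km=\Lambda^{O(k)}m^{1+O(1/k)}$. A leaf contributes at most $sR$ to $\|F\|^2$, and any other cell at most $s(\Delta_0+3\Lambda H)$. Both quantities are at most $s(\Lambda/\varepsilon)^{O(1)}m^{1/k}$. Property 1 follows if $C_0$ is large enough.

A cell has at most $s\Delta_0+9s^2\Lambda$ coordinates. Since $(\Lambda/\varepsilon)^t=m^{O(1)}$, the number of cells and the dimension are bounded by fixed polynomials, and hence so is the expected time. □

## 4. Ranked tastes: algorithm Predict

We now prove the main results. The algorithm never identifies the communities or their rankings. It maintains one matrix, whose trace exponential shows that no set of players close to a ranking accounts for a large share of the mistakes.

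### 4.1. Description

Run Embed with parameters $\delta$ and $\varepsilon$. Let $Q$ be as in Theorem 3.4, rounded up to an integer, and set $\eta=\varepsilon/(2Q)$. We work in $\mathbb R^n\oplus\mathbb R^d$, whose first $n$ coordinates belong to the players. The algorithm keeps a symmetric matrix $Z$ on this space, initially $0$. Its state changes only after mistakes.

**Algorithm 4.1** Predict$(j,a,b)$.

1. Let $\varphi=$ Embed$(a,b)$ and $X=\eta\,(e_j\varphi^{\mathsf T}+\varphi e_j^{\mathsf T})$.
2. Estimate $\operatorname{tr}(e^ZX)$ to within $1/(nm^2)$.
3. Recommend $a$ if the estimate is nonnegative, and $b$ otherwise.
4. If the round is a mistake, with answer $y\in\{1,-1\}$, set $Z\leftarrow Z+yX-X^2$ and insert $(a,b)$.

We have $\|X\|\le\sqrt2\,\eta<1/2$, and so $\|Z\|\le nm^2$. Line 2 therefore takes polynomial time, using a truncated Taylor series and polynomially many bits.

### 4.2. Analysis

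Let $N$ be the total number of mistakes, and let $N_S$ be the number made in rounds of players in $S$.

**Lemma 4.1.** *There is $Q'=(\Lambda/\varepsilon)^{O(1/\delta^2)}$ such that, at all times, every set $S$ of players and every total order $\sigma$ satisfy*
$$N_S\le2\varepsilon N+Q'\bigl(D_S(\sigma)+n+m^{1+\delta}\bigr).$$

**Proof.** We use the Golden–Thompson inequality $\operatorname{tr}e^{Z+Y}\le\operatorname{tr}(e^Ze^Y)$ for symmetric matrices, and the bound $e^{x-x^2}\le1+x$ for $x\ge-1/2$. After a mistake,
$$\operatorname{tr}e^{Z+yX-X^2}\le\operatorname{tr}\bigl(e^Z(I+yX)\bigr)\le\operatorname{tr}e^Z+\frac1{nm^2},$$
because $y$ times the estimate in line 2 is nonpositive. Hence $\operatorname{tr}e^Z\le n+d+1$ at all times, and the largest eigenvalue of $Z$ is at most $L:=\ln(n+d+1)=O(\Lambda)$.

Index the mistakes by $i$. Apply Theorem 3.4 to the $N$ inserted pairs to obtain $F$, and put $z=(\mathbf 1_S,F)$. Then
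$$z^{\mathsf T}X_iz=2\eta\,\mathbf 1_S(j_i)\langle F,\varphi_i\rangle,\qquad\|X_iz\|^2\le\eta^2\bigl(\langle F,\varphi_i\rangle^2+\|\varphi_i\|^2\bigr)\le3\eta^2 .$$
The inequality $z^{\mathsf T}Zz\le L\|z\|^2$ thus gives
$$2\eta\sum_{i:\,j_i\in S}y_i\langle F,\varphi_i\rangle\le3\eta^2N+L\,(n+Qm^{1+\delta}).\tag{5}$$

If $y_i$ agrees with $\sigma$, its term in the sum is nonnegative, and it is at least $1/Q$ unless $i$ is one of the at most $\varepsilon N$ exceptions. If $y_i$ contradicts $\sigma$, its term is at least $-1$. So the sum is at least $(N_S-\varepsilon N)/Q-2D_S(\sigma)$. Substituting this and $\eta=\varepsilon/(2Q)$ into (5) yields
$$N_S\le\tfrac74\varepsilon N+2Q\,D_S(\sigma)+\frac{Q^2L}{\varepsilon}\,(n+Qm^{1+\delta}).\qquad\square$$

**Theorem 4.2.** *Given $1\le K\le n$ and $0<\delta\le1$, Algorithm Predict with $\varepsilon=1/(4K)$ runs in expected time $(mn)^{O(1)}$. For every $D$, on every $(K,D)$-ranked instance, it makes at most*
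$$(K\log mn)^{O(1/\delta^2)}\bigl(D+n+m^{1+\delta}\bigr)$$
*mistakes.*

**Proof.** Summing Lemma 4.1 over $(S_1,\sigma_1),\dots,(S_K,\sigma_K)$ gives $N\le N/2+Q'\bigl(D+K(n+m^{1+\delta})\bigr)$. □

**Corollary 4.3.** *If $K\log n=m^{o(1)}$, then $m^{o(1)}(D+m+n)$ mistakes can be achieved on all $(K,D)$-ranked instances in expected polynomial time.*

**Proof.** Take $\delta=(\log(K\Lambda)/\log m)^{1/3}=o(1)$. Then $(K\Lambda)^{1/\delta^2}=m^\delta$. □

Next we drop all assumptions on the players outside a community. Such players could inflate $N$, so we limit their influence. Run separate copies of Predict, numbered $r=0,1,\dots,\Lambda$. Every player starts in copy $0$, and moves from copy $r$ to copy $r+1$ after $2^r$ mistakes there. A round is handled only by the copy that its player currently uses.

**Theorem 4.4.** *Given $0<\varepsilon\le1/2$ and $0<\delta\le1$, run the copies with parameters $\delta$ and $\varepsilon/6$. The following holds on every instance, for every total order $\sigma$ and every $D\ge0$. Among the players who contradict $\sigma$ at most $D$ times, all but at most $\varepsilon n$ suffer at most*
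$$(\varepsilon^{-1}\log mn)^{O(1/\delta^2)}\bigl(D+1+m^{1+\delta}/n\bigr)$$
*mistakes each.*

**Proof.** Let $\varepsilon'=\varepsilon/6$, and let $Q'$ be the corresponding factor in Lemma 4.1. Choose the least $r\ge0$ with
$$2^r\ge2Q'D\qquad\text{and}\qquad2^r\ge\frac{Q'(n+m^{1+\delta})}{\varepsilon'n}.$$
Let $S$ consist of the players who contradict $\sigma$ at most $D$ times and suffer $2^r$ mistakes in copy $r$. If $r>\Lambda$, this set is empty. Otherwise copy $r$ makes at most $n2^r$ mistakes in all, so Lemma 4.1 gives
$$|S|2^r\le2\varepsilon'n2^r+Q'\bigl(|S|D+n+m^{1+\delta}\bigr)\le\bigl(3\varepsilon'n+|S|/2\bigr)2^r .$$
Hence $|S|\le\varepsilon n$. Every other player under consideration suffers fewer than $2^{r+1}$ mistakes. □

For example, with $\varepsilon=\alpha/100$ the bound covers 99% of the community of every $(\alpha,D)$-popular partial order.

Finally, the usual conversion from mistake bounds (cf. [16]) gives a result for logged data.

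**Corollary 4.5.** *Let probes be drawn independently from an arbitrary distribution and answered according to fixed tastes. Suppose that some assignment of the players to $K$ total orders is contradicted with probability at most $\nu$. From $T$ logged probes one can compute, in expected polynomial time, a rule whose expected mistake probability on a fresh probe is at most*
$$(K\log mn)^{O(1/\delta^2)}\Bigl(\nu+\frac{n+m^{1+\delta}}T\Bigr).$$

**Proof.** Choose $i$ uniformly from $\{1,\dots,T\}$. Run Predict on the first $i-1$ probes, answering repeated probes from the record, and output the resulting rule. Its expected mistake probability is $1/T$ times the expected number of mistakes on $T$ probes. Apply Theorem 4.2, with $\mathbb E D\le\nu T$. □

## 5. The cases of small error factors and disjoint categories

This section shows that two natural strengthenings of Theorem 4.2 would solve problems that are believed to be hard. The reductions follow the approach of [6,9].

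### 5.1. Noisy linear equations

An input to $\mathrm{LIN}(q,T,\nu)$ consists of $T$ independent uniform triples $(j,a,b)\in\{1,\dots,n\}^3$, each with a value $r\in\mathbb Z_q$. In the *null* case the values are independent and uniform. In the *planted* case there are uniform hidden vectors $g,x,z\in\mathbb Z_q^n$ and $r=g_j+x_a+z_b$, except that each value is independently replaced by a uniform one with probability $\nu$. To *solve* the problem is to distinguish the two cases with constant advantage.

This is a tripartite form of sparse learning with noise. It is conjectured to be hard for fixed $q$ and $\nu>0$ when $T=n^{3/2-\Omega(1)}$; see [2,10] for the Boolean conjectures and [15] for sum-of-squares lower bounds over any fixed alphabet. Versions with polynomially small noise are used in cryptography [2,4].

In both reductions $T^2/n^3=o(1)$. Hence, except with probability $o(1)$, the triples are distinct and the probes are legal.

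### 5.2. Reductions

**Theorem 5.1.** *Fix $K\ge2$, $0<c<K$ and $0<\delta<1/2$. Suppose that a polynomial-time algorithm makes at most $cD+O((m+n)^{3/2-\delta})$ expected mistakes on all $(K,D)$-ranked instances. Then $\mathrm{LIN}(K,n^{3/2-\delta/2},\nu)$ can be solved in polynomial time for some constant $\nu>0$.*

**Proof.** Use $n$ players, $n$ left objects $a$, and $Kn$ right objects $(b,u)$ with $u\in\mathbb Z_K$. For each triple $(j,a,b)$ with value $r$, draw a fair bit $\ell\in\{0,1\}$. Show player $j$ the objects $a$ and $(b,\ell-r)$, and answer that the left one is preferred if $\ell=1$, and the right one otherwise.

In the null case, each answer is a fair coin independent of its probe and of the past. The expected fraction of mistakes is then $1/2$.

In the planted case, choose a uniform shift $\tau\in\mathbb Z_{2K}$. For $h\in\mathbb Z_K$, let $\sigma_h$ sort the objects by the following residues in $\{0,\dots,2K-1\}$, with larger residues ranked higher and ties broken arbitrarily:
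$$a\mapsto2(h+x_a)+\tau,\qquad(b,u)\mapsto1-2(z_b+u)+\tau\pmod{2K}.$$
Assign player $j$ to $\sigma_{g_j}$. For a noiseless equation, the left residue minus the right residue is congruent to $2\ell-1$. So the answer contradicts the order only if this step wraps around, which happens for one value of $\tau$. Therefore $\mathbb ED\le T(1/(2K)+\nu)$.

The expected fraction of mistakes is at most $c/(2K)+c\nu+o(1)$, which is bounded away from $1/2$ for small $\nu$. Reporting whether a uniformly chosen round was a mistake distinguishes the two cases. □

In the disjoint categories model of [8], a taste partitions the objects into totally ordered categories, and the answer is $\perp$ on pairs from different categories. Theorem 4.2 predicts the strict preferences of such tastes. Predicting the categories themselves appears to be harder.

**Theorem 5.2.** *Suppose that a polynomial-time algorithm predicts whether each answer is $\perp$, and errs at most $m^{0.1}(D+m+n)$ times in expectation whenever the players follow two tastes, each with at most two categories, up to $D$ answers in total. Then $\mathrm{LIN}(2,n^{1.2},n^{-0.2})$ can be solved in polynomial time.*

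**Proof.** Use $n$ players, $n$ left objects and $n$ right objects. For each triple $(j,a,b)$, show player $j$ the left object $a$ and the right object $b$. Answer $\perp$ if $r=1$, and that $a$ is preferred if $r=0$. In the null case, half of the predictions are wrong in expectation.

In the planted case, let taste $h\in\mathbb Z_2$ put $a$ in category $h+x_a$ and $b$ in category $z_b$, with left objects above right objects inside each category. Player $j$ follows taste $g_j$ on all noiseless equations, so $\mathbb ED\le n$. The expected number of errors is then $O(n^{1.1})=o(T)$. □

## 6. Conclusions and open problems

When players are close to a few rankings, a polynomial-time system can predict their comparisons with an almost linear number of mistakes, even if it controls none of the probes. The reason is that a single online embedding gives all total orders a margin on most probes, at an almost linear cost in squared norm.

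Several questions remain. Can $m^{1+\delta}$ be replaced by $m\operatorname{polylog}m$, with a fixed polynomial dependence on $K$? For constant $K$ and $\delta$, can the factor multiplying $D$ be made constant? By Theorem 5.1, it should be at least $K$. It would also be interesting to know which other families of tastes admit an embedding as in Theorem 3.4, and whether the running time can be made almost linear as well.

## Appendix A. Procedure Link

We prove Lemma 3.1. Within a phase, the vectors $x_u$ have three properties.

* They are nonnegative, and their entries never decrease.
* A nonzero $x_u$ satisfies $\theta\le\|x_u\|\le2$.
* For each coordinate $c$, at most $s/(2R)$ slots have $x_u(c)>0$. Indeed, $\sum_up_u(c)\le2$ by symmetry, and $2/\theta=s/(2R)$.

**Snapshots** Take a *snapshot* $x_u/\|x_u\|$ of slot $u$ when $x_u$ first becomes nonzero, and again whenever $\|x_u\|^2$ exceeds $1+\rho^2/16$ times its value at the last snapshot. The phase has at most $J=O(s\Lambda/\rho^2)$ snapshots, and $\log J=O(\Lambda)$.

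Let $x_u'$ be the value of $x_u$ at its last snapshot. Since $x_u\ge x'_u\ge0$ entrywise,
$$\|x_u-x_u'\|^2\le\|x_u\|^2-\|x_u'\|^2\le\rho^2\|x_u\|^2/16 .$$
Hence $\langle x_u',x_v'\rangle\ge\langle x_u,x_v\rangle-(\rho/2)\|x_u\|\|x_v\|$, and the latest snapshots of correlated slots have inner product at least $\rho/2$. It thus suffices to put the slots of any two snapshots with inner product at least $\rho/2$ in a common group.

**Cores** Put $\beta=\rho^2/8$ and $h=\lceil4\beta^{-2}\ln(2J^2)\rceil$. Given a fixed set of snapshots, partition it by correlated sampling [14]: draw independent uniform points $(c,\xi)\in V\times(0,1]$, and assign each snapshot $y$ to the first point with $\xi\le y(c)^2$. Two snapshots $y,y'$ receive the same point with probability
$$\frac{\sum_c\min(y(c),y'(c))^2}{\sum_c\max(y(c),y'(c))^2}\ \ge\ \frac{\langle y,y'\rangle^2}4 .$$
The inequality holds because the denominator is at most $2$ and, by Cauchy–Schwarz, the product of the two sums is at least $\langle y,y'\rangle^2$.

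Form $h$ independent partitions, and call their parts *cores*. With probability at least $1/2$, every two snapshots with inner product at least $\beta$ share a core. Check this, and repeat with fresh coins until it holds.

Each snapshot lies in $h$ cores. All snapshots in a core are positive in a common coordinate, so they belong to at most $s/(2R)$ slots.

**Arrivals** Number the snapshots in order of arrival. As in [7], whenever a dyadic block of indices $\{l2^i+1,\dots,(l+1)2^i\}$ is complete, compute its cores. When a snapshot $y$ arrives, its predecessors form a union of $O(\Lambda)$ complete blocks. For each of these blocks, let $Y$ be the set of its snapshots whose inner product with $y$ is at least $\rho/2$.

Although $y$ may depend on the cores of the block, a few of them always cover $Y$. To see this, let $Y'\subseteq Y$ be nonempty. Since $y$ is a unit vector,
$$\sum_{y',y''\in Y'}\langle y',y''\rangle=\Bigl\|\sum_{y'\in Y'}y'\Bigr\|^2\ge(\rho|Y'|/2)^2=2\beta|Y'|^2 .$$
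Inner products are at most $1$, so some $y'\in Y'$ has inner product at least $\beta$ with at least $\beta|Y'|$ members of $Y'$. One of the $h$ cores of $y'$ therefore contains at least a $\beta/h$ fraction of $Y'$. Consequently the greedy algorithm covers $Y$ with $O(h\Lambda/\beta)$ cores. Make $y$ a *guest* of each of them.

**Groups** Consider a core whose snapshots belong to $g$ slots. Divide its guests, as they arrive, into batches of $g$. Each batch defines a group, consisting of the slots of the core and of the batch, with reserved size $2g\le s/R$. If two snapshots have inner product at least $\rho/2$, the later one is a guest of a core containing the earlier one. Their slots then share a group, as required.

The reserved sizes for one core sum to at most $2g$ plus twice its number of guests. Each snapshot belongs to $O(h\Lambda)$ cores and is a guest of $O(h\Lambda^2/\beta)$ cores. The total reserved size is therefore $O(Jh\Lambda^2/\beta)=s(\Lambda/\rho)^{O(1)}$. Every step takes expected polynomial time. □
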